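\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Err{\mathcal{E}}
\def\kl{\mathrm{kl}}
\def\KL{\mathrm{KL}}

\begin{document}
\title{Personalised Bonds, Unknown Patience, and Logarithmic Compliance Error for Strategic Agents with Smooth Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A personalised pricing scheme learns from an agent's record, and an agent who knows this can shape the record to her advantage. We study how well such an agent can be held at a target level of compliance. She is risk neutral, her costs of compliance are bounded and i.i.d.\ with an unknown smooth distribution, and her discount factor is an unknown number in $[0,1]$. We prove that a single pricing policy gives every such agent a cumulative squared tracking error of $O(\log T)$ over $T$ steps, with a constant that does not depend on the discount factor. This order is optimal even for myopic agents. For Lipschitz distributions with a margin condition the bound is $O(\log^3T)$, and a ledger delay of $m$ steps multiplies the bounds by $m+1$. For finite-dimensional families of such distributions and no delay, a compliance quota can be enforced exactly at excess cost $O(\log T)$. The policies use rewards as well as penalties. Their prices may be negative and are not bounded uniformly in $T$, and they come from a fixed point theorem rather than an efficient algorithm.
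\end{abstract}

\begin{IEEEkeywords}
Compliance Control, Strategic Agents, Dynamic Pricing, Stochastic Control, Distributed Ledger Technologies.
\end{IEEEkeywords}

\section{Introductory remarks}

This paper asks how well a personalised price can regulate somebody who understands how the price is set. The setting is the compliance scheme of Ferraro, Zhao, King and Shorten \cite{FZKS}. Each agent stakes a bond, which she forfeits if she breaks a rule, and a feedback law adjusts the bond so that she complies a prescribed fraction of the time. It is proved in \cite{FZKS} that, for small gains, each agent's windowed compliance concentrates near the target. The agents in that analysis react only to the current bond, and a game-theoretic treatment is left as future work.

To see why this matters, think of a resident who borrows a shared e-bike battery every day. Returning it on time is easy on some days and costly on others. Since her bond depends on her own record, today's choice also sets tomorrow's price. A visitor will ignore this effect. A long-term resident may behave very well for a month in order to profit for a year. The operator knows neither her costs nor how far ahead she looks, and sees one bit per day.

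Adjusting a charge until a standard is met is an old proposal \cite{BO}, and strategic responses to particular adjustment rules have been studied in environmental economics \cite{KLiv}. For a myopic agent the task is stochastic root finding. The Robbins--Monro method \cite{RM} then has cumulative squared error of order $\log T$ over $T$ steps \cite{LR}. Its gain decreases with time, however, which invites a patient agent to move the price early and exploit it later.

The usual remedy is to react so slowly that an agent with discount factor $\delta<1$ no longer cares about the reaction. This gives bounds that grow with $1/(1-\delta)$ \cite{ARS,HLNW}. The $\tilde O(\sqrt T)$ welfare regret obtained in \cite{DGJ} for several agents under long-term constraints also assumes a fixed $\delta<1$. For some objectives a dependence on patience is unavoidable: regret against a fully patient agent is linear in $T$ in revenue maximisation \cite{ARS} and in information design \cite{LL}. At the other extreme, quotas work well for patient agents \cite{JS}, but a myopic agent simply uses up her quota at once.

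Our main finding is that, in compliance control, the dependence on patience can be removed. We consider risk-neutral agents with bounded i.i.d.\ costs, and a controller that may use rewards and prices of either sign. In this setting we show that:
\begin{enumerate}
\item[(i)] one policy has tracking error $O(\log T)$ for all smooth cost distributions and all $\delta\in[0,1]$, with bonds whose root mean square is $O(\log^{3/2}T)$;
\item[(ii)] for finite-dimensional families of regular distributions, including the one used in \cite{FZKS}, and without delay, a quota can be met with probability one at excess cost $O(\log T)$, using bonds of polynomial size;
\item[(iii)] both $\log T$ rates are optimal.
\end{enumerate}
The terms smooth and regular are defined in Section IV. We know of no earlier logarithmic bound for this problem that holds uniformly in an unknown discount factor. The objectives in \cite{ARS,HLNW,DGJ,LL} differ from ours, and we do not improve their bounds.

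The proof uses the fact that the target is the same for every kind of agent. We choose all prices at once so that, when a prior over agent types is updated along the record, the optimal responses of the types always average to the target. No type can then stray far from the target, because its posterior weight would have to exceed one.

Several ingredients are borrowed. Making informed actions look like noise is the idea of inconspicuous trading in Kyle's model \cite{Kyle,Cho}, and for myopic agents our rule is a form of probabilistic bisection \cite{Hor}. Using a fixed point to defeat a family of tests is the idea of defensive forecasting \cite{VTS}, and related entropy bounds appear in reputation theory \cite{Gos}. We also use fixed-share weights \cite{HW}, interleaving for delays \cite{WO}, and an energy estimate of the kind used for backward stochastic equations \cite{EPQ}. The new steps are to construct such prices for a mixture of discount factors, to bound them by an accounting argument, and to pass from finitely many types to a nonparametric class.

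\subsection{Paper structure}
Sections II and III describe the architecture and the payment rules, and Section IV models the agents. Section V states and proves the theorems, using four lemmas whose proofs are in the Appendix. Section VI lists what remains open.

\section{Control Architecture}

We keep the three layers of \cite{FZKS}, and need the following from each.
\begin{itemize}
\item \emph{The ledger} records correctly whether each agent complied at each step. Entries may become readable only after a delay. Each agent keeps one identity throughout.
\item \emph{The physical layer} consists of the agents. Before acting, each privately learns what compliance would cost her at that step.
\item \emph{The controller} commits to a public policy, for example a smart contract, that maps an agent's record to her next bond. It receives no reports about her costs or her patience.
\end{itemize}

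\emph{Remark:} We use no global signal. An agent's payments depend only on her own record, so no other agent can affect them. It therefore suffices to analyse one agent.

\section{Policy choices for compliance with strategic agents}

Let $Q\in(0,1)$ be the target level of compliance. Put $M(k)=1$ if the agent complies at step $k$, and $M(k)=0$ otherwise. The \emph{bond} $c(k)$ is the amount by which she is better off, in tokens, if she complies. We use two payment rules. They resemble the adaptive penalty policy with return in \cite{FZKS}, except that rewards are not capped by past losses.

\begin{itemize}
\item \textbf{Fixed-rate policy:} The agent stakes $Qc(k)$ tokens. She loses them if she does not comply, and otherwise recovers them with a reward of $(1-Q)c(k)$. Her net receipt is
\begin{equation}\label{pay}
c(k)\,\big(M(k)-Q\big).
\end{equation}
\item \textbf{Quota policy:} The rule is the same, with $Q$ replaced by the fraction of the remaining steps at which she must comply in order to reach a total of $QT$.
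\end{itemize}

Under either rule, an agent who complies at the reference rate pays nothing on average. As in the recursions of \cite{FZKS}, the bond may be any real number. When it is negative, the two actions exchange roles. Policies are fixed-rate unless we say otherwise.

\section{Mathematical Framework}

The scheme runs for $T$ steps. The \emph{record} before step $k$ is $h=(M(1),\dots,M(k-1))$, and $h1$, $h0$ denote its two extensions. A policy is a real function $c(h)$ of the record. It has \emph{delay} $m$ if the bond at step $k$ depends only on $M(1),\dots,M(k-m-1)$.

Complying at step $k$ costs $X(k)$. These costs are i.i.d.\ with distribution function $p$. The agent's \emph{type} is the pair $(p,\delta)$, where $\delta\in[0,1]$. She knows her type and the policy. She is \emph{rational} if, at every step $k$ and after every record, she maximises the expectation of
\[
\sum_{t=k}^{T}\delta^{t-k}\big[c(t)(M(t)-Q)-X(t)M(t)\big],
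\]
where $0^0=1$. A myopic agent ($\delta=0$) complies with probability $p(c(k))$. In particular, the response functions of \cite{FZKS} are those of myopic agents with
\begin{equation}\label{relu}
p(x)=\min\{1,\max\{0,q+x\}\},\qquad q\in[0,1].
\end{equation}

Let $p^{-1}$ be the quantile function, put $\theta=p^{-1}(Q)$, and fix $L\ge1$. We call $p$ \emph{regular} if $p(-1)=0$, $p(1)=1$, $p$ is $L$-Lipschitz, and the margin condition
\[
|p^{-1}(s)-\theta|\le L|s-Q|\qquad(0<s<1)
\]
holds. We call $p$ \emph{smooth} if it is regular and $p^{-1}$ has an $L$-Lipschitz derivative on $(0,1)$. The distributions (\ref{relu}) are smooth.

The cheapest way to comply with probability $v$ is to do so when $X(k)\le p^{-1}(v)$. Relative to $v=Q$, this has expected cost
\[
g(v)=\int_Q^v p^{-1}(s)\,ds=\theta\,(v-Q)+\ell(v-Q),
\]
where the second equality defines $\ell$. For regular $p$, the function $g$ is $1$-Lipschitz and $(1/L)$-strongly convex, and
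\begin{equation}\label{ell}
\frac{u^2}{2L}\le\ell(u)\le\frac{Lu^2}{2}.
\end{equation}

For a function $F$ of the record, write $A_vF(h)=vF(h1)+(1-v)F(h0)$. The agent's value function $S$ vanishes on records of length $T$ and satisfies
\begin{equation}\label{bell}
S(h)=\max_{0\le v\le1}J_h(v),\qquad J_h(v)=c(h)(v-Q)-g(v)+\delta A_vS(h).
\end{equation}
The maximiser $v(h)$ is unique, and it is the probability with which the rational agent complies. Taking $v=Q$ shows by backward induction that $S\ge0$.

For any behaviour, let $y(k)$ be the conditional probability that $M(k)=1$, given the record. We measure performance by the \emph{tracking error}
\[
\Err=\E\sum_{k=1}^T\big(y(k)-Q\big)^2 .
\]
For rational agents this controls three quantities of interest.
\begin{itemize}
\item \emph{Fairness:} Let $\overline M(k)=\gamma\overline M(k-1)+(1-\gamma)M(k)$ be the windowed average of \cite{FZKS}, started at $Q$. Splitting $M-Q$ into $M-y$ and $y-Q$ gives $T^{-1}\sum_k\E(\overline M(k)-Q)^2\le(1-\gamma)/2+2\Err/T$.
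\item \emph{Aggregate compliance:} For $n$ agents with independent costs, $T^{-1}\sum_k\E(n^{-1}\sum_iM_i(k)-Q)^2\le1/(4n)+\max_i\Err_i/T$.
\item \emph{Efficiency:} By (\ref{ell}), the agent's expected cost of compliance is within $L\Err/2$ of the least possible cost for the same expected number of compliant steps. By contrast, dictating a timetable gives $\Err\ge T\min\{Q,1-Q\}^2$.
\end{itemize}

We put $\rho=\min\{Q,1-Q\}$. The letter $C$ denotes positive constants, which may change between occurrences and depend only on $Q$ and $L$ unless stated otherwise. The relative entropy of two Bernoulli laws satisfies
\begin{equation}\label{pinsker}
2(y-w)^2\le\kl(y\|w)\le\frac{(y-w)^2}{w(1-w)}.
\end{equation}
Let $\P$ be the law of the full record, and $\P_0$ the law of independent Bernoulli$(Q)$ trials. The chain rule \cite{CT} gives
\begin{equation}\label{chain}
\KL(\P\|\P_0)\le\frac{\Err}{Q(1-Q)}.
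\end{equation}

\section{Theoretical Analysis}

Our main result is the following.

\begin{thm}\label{main}
Let $\mathcal P$ be the class of smooth distributions and $R_T=\log T$, or let $\mathcal P$ be the class of regular distributions and $R_T=\log^3T$. For every $T\ge2$ and $m\ge0$ there is a fixed-rate policy with delay $m$ such that the following hold for all $p\in\mathcal P$ and all $\delta\in[0,1]$.

\noindent\textbf{a)} The rational agent of type $(p,\delta)$ has
\[
\Err\le C(m+1)R_T .
\]
The same bound holds for the remaining steps if she is started from any record.

\noindent\textbf{b)} Every bond satisfies $|c(h)|\le C\sqrt{TR_T}$, and for the rational agent
\[
\frac1T\,\E\sum_{k=1}^Tc(k)^2\le CR_T^3 .
\]

\noindent\textbf{c)} For an arbitrary behaviour put $\Gamma=\E\sum_k(y(k)-v(k))^2$, where $v(k)$ is the rational compliance probability of type $(p,\delta)$ at the realised record. Then
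\[
\Err\le C(m+1)R_T+C\,\Gamma\log^2T .
\]
\end{thm}

\emph{Remark:} The discount factor may depend on $T$, so the theorem covers $\delta=1-T^{-1/2}$ and $\delta=1$ with the same policy and constant. Part (a) also covers an agent who misbehaves for a while and then becomes rational. Part (c) shows that she need not optimise exactly.

\emph{Remark:} Since $S\ge0$, the agent is at least as well off as if she complied with probability $Q$ at every step and no tokens changed hands. By (a), (b) and the Cauchy--Schwarz inequality, her total net receipt has expected absolute value at most $CR_T^2\sqrt{(m+1)T}$. For fixed $m$, the net payment per step therefore tends to zero.

\emph{Remark:} For comparison, consider the integral law $c(k+1)=c(k)+\beta(Q-M(k))$, with $c(1)=0$ and payments (\ref{pay}). Summing (\ref{bell}) along the record and using $S\ge0$ gives $\E\sum_k[c(k)(v(k)-Q)-g(v(k))]\ge0$. Hence
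\[
\frac{\Err}{2L}\le\E\sum_k(c(k)-\theta)(M(k)-Q)\le\frac1{2\beta}+\frac{\beta T}{2},
\]
where the last step telescopes $(c(k)-\theta)^2$. This simple argument gives $O(\sqrt T)$ for every $\delta$. Theorem \ref{main} reduces that to the rate available for myopic agents.

\medskip
We can also make the total number of compliant steps exact. Say that a family of regular distributions has \emph{dimension at most} $d$ if, for each $\zeta\in(0,1/2]$, it contains at most $\zeta^{-d}$ members whose functions $g$ approximate those of all members uniformly to within $\zeta$. The family (\ref{relu}) has dimension at most $1$.

\begin{thm}\label{quota}
Let $\mathcal P$ be a family of regular distributions of dimension at most $d$, and let $QT$ be an integer. There is a quota policy without delay, with $|c(h)|\le CT^2$, such that every rational agent with $p\in\mathcal P$ and $\delta\in[0,1]$ satisfies
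\[
\sum_{k=1}^TM(k)=QT\ \text{ almost surely},\qquad \Err\le C\log T .
\]
Her expected cost of compliance is at most $T\int_0^Qp^{-1}(s)\,ds+C\log T$. Here $C$ depends only on $Q$, $L$ and $d$.
\end{thm}

The next result shows that neither logarithm can be removed. It is elementary, and bounds of this kind are familiar from adaptive design \cite{LR} and the multisecretary problem \cite{Bray}.

\begin{thm}\label{lower}
\textbf{a)} Under any policy, some myopic agent in the family (\ref{relu}) has $\Err\ge(\frac12Q(1-Q)-o(1))\log T$. If the policy has delay $m$, some such agent has $\Err\ge\rho^2\min\{m+1,T\}/12$.

\noindent\textbf{b)} Any behaviour with $\sum_kM(k)=QT$ almost surely has $\Err\ge\frac12Q(1-Q)\log T-C$. For the costs (\ref{relu}), its expected cost is at least $T\int_0^Qp^{-1}(s)\,ds+\Err/2$.
\end{thm}

Thus, for the smooth class and any fixed delay, the minimax tracking error over all types is $\Theta(\log T)$.

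\subsection{Proof of Theorem \ref{main}}

We first construct prices for finitely many types. We then show that these prices also work for nearby types, and count how many types are needed. The construction allows the target to depend on the record, since Theorem \ref{quota} requires this.

Let $T\ge2$, and let $\mathcal H$ be a set of records of length less than $T$ that is closed under taking prefixes. A one-step extension of a member of $\mathcal H$ that is not in $\mathcal H$ is a \emph{leaf}. Each $h\in\mathcal H$ has a target $Q(h)\in(0,1)$. There are $N$ types $a$. Each has a discount factor $\delta_a\in[0,1]$ and cost functions $g_{a,h}$ on $[0,1]$ that are strictly convex, $2$-Lipschitz and zero at $Q(h)$.

Given prices $c$ on $\mathcal H$, set $S_a=0$ at the leaves and
\begin{equation}\label{bella}
S_a(h)=\max_{0\le v\le1}J_{a,h}(v),\qquad J_{a,h}(v)=c(h)(v-Q(h))-g_{a,h}(v)+\delta_aA_vS_a(h).
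\end{equation}
As before $S_a\ge0$. Let $v_a(h)$ be the maximiser, and put
\[
\eta=1/T,\qquad w_a(h)=(1-\eta)v_a(h)+\eta Q(h).
\]
Define weights $\mu_a$, equal to $1/N$ at the empty record, by
\begin{equation}\label{weights}
\nu_a(h1)=\frac{\mu_a(h)w_a(h)}{\bar w(h)},\quad
\nu_a(h0)=\frac{\mu_a(h)(1-w_a(h))}{1-\bar w(h)},\quad
\mu_a(hx)=(1-\eta)\nu_a(hx)+\frac\eta N,
\end{equation}
where $\bar w=\sum_a\mu_aw_a$ and $x\in\{0,1\}$. This is a slightly smoothed Bayes update. We say that $h$ is \emph{balanced} if
\[
\sum_a\mu_a(h)v_a(h)=Q(h).
\]
The responses $v_a(h)$ depend on later prices, while the weights depend on earlier responses. The balance equations must therefore be solved simultaneously.

We use the notation
\[
R=\log(4NT),\qquad G=64\sqrt{TR},\qquad \bar S=\sum_a\mu_aS_a,\qquad \sigma(h)^2=\sum_a\mu_a(h)\big(v_a(h)-Q(h)\big)^2,
\]
\[
\Lambda_a(h,1)=\log\frac{w_a(h)}{Q(h)},\qquad \Lambda_a(h,0)=\log\frac{1-w_a(h)}{1-Q(h)}.
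\]
We write $\E_0$ and $\E_a$ for expectations when the compliance probabilities are $Q(\cdot)$ and $v_a(\cdot)$ respectively. In $\E[\sum\cdots|\,h]$, the sum runs along the path from $h$ until a leaf is reached.

\begin{lemma}\label{balance}
There are prices with
\[
|c(h)|\le B(h):=3+\frac{4G}{\min\{Q(h),1-Q(h)\}}
\]
for which every $h\in\mathcal H$ is balanced. For these prices and every $h\in\mathcal H$,
\begin{equation}\label{budget}
\E_0\Big[\sum\sigma^2\,\Big|\,h\Big]\le4R,\qquad \bar S(h)\le G .
\end{equation}
Moreover, for each type $a$,
\begin{equation}\label{lik}
\sum\Lambda_a\le R\quad\text{along every segment of every path},
\end{equation}
and for every $h\in\mathcal H$,
\begin{equation}\label{net}
\E_a\Big[\sum\big(v_a-Q(\cdot)\big)^2\,\Big|\,h\Big]\le R .
\end{equation}
\end{lemma}

For the rest of this subsection, $\mathcal H$ contains all records of length less than $T$, and $Q(h)=Q$. The $N$ types are regular types $(p_a,\delta_a)$ with $g_{a,h}=g_a$, and the prices are those of Lemma \ref{balance}. We call a type $(p,\delta)$ \emph{$\epsilon$-close} to $a$ if
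\begin{equation}\label{close}
|\delta-\delta_a|\le T^{-5},\qquad |g(v)-g_a(v)|\le\epsilon(v-Q)^2+T^{-5}\quad\text{for all }v\in[0,1].
\end{equation}
Approximating every $g$ to polynomial accuracy would make $\log N$ a power of $T$. The next lemma avoids this, because it needs $\epsilon$ to be only polylogarithmically small.

\begin{lemma}\label{transfer}
There are $\kappa>0$ and $T_0$, depending only on $Q$ and $L$, with the following property. Suppose that $T\ge T_0$, that $R\le T$, and that a regular type with rational response $v$ is $\epsilon$-close to some $a$, where $\epsilon\le\kappa/(R\log T)$. Then any behaviour, started from any record, satisfies
\[
\E\sum(y-Q)^2\le3R+C\log^2T\;\E\sum(y-v)^2 .
\]
Here $y$ may be the conditional compliance probability with respect to any filtration that contains the record.
\end{lemma}

\begin{lemma}\label{cover}
Let $0<\epsilon\le1/2$. One can choose $N$ types in $\mathcal P\times[0,1]$ such that every type in this set is $\epsilon$-close to one of them, with
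\[
\log N\le
\begin{cases}
C\log T+C\epsilon^{-1/3}\log^2(1/\epsilon)&\text{for the smooth class},\\
C\epsilon^{-1/2}\log T&\text{for the regular class}.
\end{cases}
\]
\end{lemma}

\begin{lemma}\label{rms}
Every behaviour satisfies $\E\sum_kc(k)^2\le CTR^2(1+\Err)$.
\end{lemma}

The four lemmas are proved in the Appendix. We now deduce Theorem \ref{main}.

First let $m=0$. For the smooth class take $\epsilon=(\log T)^{-5/2}$. Lemma \ref{cover} gives $R\le C\log T$, so $\epsilon R\log T\to0$. For the regular class take $\epsilon=\epsilon_0/\log^4T$. Then $R\le C\epsilon_0^{-1/2}\log^3T$, and $\epsilon R\log T\le C\epsilon_0^{1/2}\le\kappa$ for a small constant $\epsilon_0$.

In both cases $R\le CR_T$, and Lemma \ref{transfer} applies to every type once $T$ exceeds a constant. This proves (c), and the choice $y=v$ proves (a). Part (b) follows from Lemma \ref{balance}, Lemma \ref{rms} and (a). For the remaining bounded values of $T$, take $c=0$ and enlarge $C$.

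For general $m$, split the steps into residue classes modulo $m+1$. On each class run the policy just constructed, for the length of that class and using only the entries of that class. The resulting policy has delay $m$. Payoffs are additive, costs are independent, and an action affects later payoffs only within its own class. Hence a rational agent of type $(p,\delta)$ acts within each class as a rational agent of type $(p,\delta^{m+1})$. Adding the bounds over the classes proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{quota}}

Let $\mathcal H$ consist of the records with fewer than $QT$ ones and fewer than $(1-Q)T$ zeros. For a record of length $k<T$ with $j$ ones, put $Q(h)=(QT-j)/(T-k)$. Then $Q(h)\in[1/T,1-1/T]$ on $\mathcal H$, and $Q(h)\in\{0,1\}$ at the leaves.

From a leaf onwards, freeze the reference level. Use the bond $2$ if that level is $1$, and $-2$ if it is $0$, whatever the agent does. Since $|X(k)|\le1$, a rational agent then follows the reference. So she meets the quota exactly, whatever the prices on $\mathcal H$.

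For a type $(p,\delta)$, let $S$ solve (\ref{bell}) with $c(h)(v-Q(h))$ in place of $c(h)(v-Q)$. Let $U$ be the value of always complying with the reference probability:
\[
U(h)=-g(Q(h))+\delta A_{Q(h)}U(h).
\]
The function $U$ does not depend on the prices, and it equals $S$ at the leaves.

Following the reference places the remaining ones uniformly at random. The continuations from $h0$ and $h1$ can therefore be coupled so that the former has one extra $1$ and otherwise agrees with the latter. Under this coupling the two reference probabilities are ordered at each step, and their differences have expected sum $1$. Since $g$ is $1$-Lipschitz, $|U(h1)-U(h0)|\le1$. Consequently $S-U$ solves (\ref{bella}), with the same maximisers, for the cost functions
\[
g_h(v)=g(v)-g(Q(h))-\delta\big(U(h1)-U(h0)\big)\big(v-Q(h)\big).
\]
These are strictly convex, $2$-Lipschitz and zero at $Q(h)$.

Put $\zeta=T^{-10}$, and choose $N\le\zeta^{-d-1}$ types that approximate every $g$ and every $\delta$ to within $\zeta$. Lemma \ref{balance} gives prices with $|c|\le CT^2$ for which (\ref{net}) holds with $R\le C\log T$.

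Now compare any type with an approximating type $a$, using the original value functions $S$. These are bounded by $CT^3$, so the two Bellman recursions differ by at most $C\zeta T^3$ per step. Hence the two objectives at any record differ uniformly by at most $C\zeta T^4$. Strong concavity gives $(v-v_a)^2\le C\zeta T^4$, that is, $|v-v_a|\le CT^{-3}$. The laws of the two records are then within $CT^{-2}$ in total variation. Write $Q(k)$ for the reference at step $k$, and $u(k)=v(k)-Q(k)$. By (\ref{net}),
\begin{equation}\label{ubound}
\E\sum_ku(k)^2\le R+C .
\end{equation}

It remains to control the reference. With $\xi(k)=M(k)-v(k)$, we have
\[
Q(k)-Q=-\sum_{j<k}\frac{\xi(j)+u(j)}{T-j}.
\]
By martingale orthogonality, the squares of the $\xi$-sums have total expectation at most $\sum_{j<T}1/(4(T-j))\le C\log T$. The squares of the $u$-sums total at most $4\sum_ju(j)^2$, by the dual Hardy inequality $\sum_r(\sum_{s\ge r}x_s/s)^2\le4\sum_sx_s^2$ \cite{HLP}. With (\ref{ubound}) this gives $\Err\le C\log T$.

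Finally, the exact quota implies $\E\sum_k(v(k)-Q)=0$. So $\E\sum_kg(v(k))\le L\Err/2$ by (\ref{ell}), which is the bound on the cost. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

For (a), let $q$ be uniform on $[0,1]$, and let $\bar\Err$ be the average of $\Err$ over $q$. Let $\hat q(k)$ be the projection of $Q-c(k)$ onto $[0,1]$. By (\ref{relu}),
\[
|y(k)-Q|\ge\rho\,|\hat q(k)-q| .
\]
So for some $k$ the estimator $\hat q(k)$ has mean squared error at most $\bar\Err/(\rho^2T)$. Let $I$ be the mutual information between $q$ and the record. The Gaussian bound on differential entropy \cite{CT} and (\ref{chain}) give
\[
\frac12\log\frac{\rho^2T}{2\pi e\,\bar\Err}\le I\le\frac{\bar\Err}{Q(1-Q)},
\]
which implies the first claim. With delay $m$, the first $\min\{m+1,T\}$ estimators are constants. Each has mean squared error at least $1/12$, and the second claim follows.

For (b), the law $\P$ is supported on an event of $\P_0$-probability at most $C/\sqrt T$. Thus $\KL(\P\|\P_0)\ge\frac12\log T-C$, and (\ref{chain}) applies. For the costs (\ref{relu}) we have $\ell(u)=u^2/2$, so the excess cost is at least $\E\sum_kg(y(k))=\Err/2$. \hfill$\square$

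\section{Conclusions}

For a risk-neutral agent with smooth i.i.d.\ costs and a fixed ledger delay, the best achievable tracking error has order $\log T$. This is so whether she is known to be myopic or optimises against the controller with an unknown discount factor. The controller needs only her compliance record, provided that it may use rewards and prices of either sign.

Several questions remain. Our policy is a fixed point in a space whose dimension is exponential in $T$, and we have no efficient way to compute it. We do not know whether the same rate is possible with nonnegative bonds that are bounded independently of $T$. For growing delays there is a gap between $m+\log T$ and $(m+1)\log T$, and for regular distributions there is one between $\log T$ and $\log^3T$. Finally, we have not treated agents who hold several identities, or compensation for agents who never respond to prices.

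\appendix

\subsection{Proof of Lemma \ref{balance}}

\emph{Step 1: estimates on a balanced subtree.} Take any prices. We show that (\ref{budget}) holds at $h$ whenever $h$ and all its extensions in $\mathcal H$ are balanced. At a balanced record $\bar w=Q(h)$; we abbreviate $Q(h)$ to $Q$.

Let $H$ denote Shannon entropy. The Bayes update in (\ref{weights}) and inequality (\ref{pinsker}) give
\[
H(\mu(h))-QH(\nu(h1))-(1-Q)H(\nu(h0))=\sum_a\mu_a\,\kl(w_a\|Q)\ge2(1-\eta)^2\sigma^2\ge\frac{\sigma^2}2 .
\]
Mixing with the uniform distribution raises the entropy by at most $\eta\log N+\eta\log(e/\eta)\le\eta R$. Summing over at most $T$ steps gives $\frac12\E_0[\sum\sigma^2|h]\le\log N+R\le2R$. This is the first bound.

By (\ref{weights}), we have $\mu_a(h)v_a\le(1-\eta)^{-2}Q\mu_a(h1)$ and $\mu_a(h)(1-v_a)\le(1-\eta)^{-2}(1-Q)\mu_a(h0)$. So for any nonnegative functions $\phi_a$,
\begin{equation}\label{mix}
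\sum_a\mu_a(h)A_{v_a}\phi_a(h)\le(1-\eta)^{-2}A_Q\Big(\sum_a\mu_a\phi_a\Big)(h).
\end{equation}
Average (\ref{bella}) with weights $\mu_a(h)$. The payments cancel because $h$ is balanced. The discount factors can be replaced by $1$ because $S_a\ge0$. Hence
\[
\bar S(h)\le2\sigma(h)+(1-\eta)^{-2}A_Q\bar S(h).
\]
Since $(1-\eta)^T\ge1/4$, iteration and the Cauchy--Schwarz inequality give
\[
\bar S(h)\le32\,\E_0\Big[\sum\sigma\,\Big|\,h\Big]\le32\sqrt{4TR}=G .
\]

\emph{Step 2: the fixed point.} The values $S_a$ are continuous in the price vector. So are the maximisers $v_a$, since they are unique, and so are the weights, since $0<\bar w<1$. Put $\bar v=\sum_a\mu_av_a$. Consider the map that replaces each $c(h)$ by the projection of $c(h)+Q(h)-\bar v(h)$ onto $[-B(h),B(h)]$. By Brouwer's theorem it has a fixed point in the product of these intervals. At this point, $\bar v(h)<Q(h)$ implies $c(h)=B(h)$, and $\bar v(h)>Q(h)$ implies $c(h)=-B(h)$.

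Suppose that some record is unbalanced, and let $h$ be a longest one. By Step 1, both $\bar S(h0)$ and $\bar S(h1)$ are at most $G$. Assume first that $\bar v(h)<Q(h)$, so that $c(h)=B(h)$. If $v_a(h)<1$, then $J_{a,h}(1)\le J_{a,h}(v_a)$ and the Lipschitz bound give
\[
c(h)+\delta_a\big(S_a(h1)-S_a(h0)\big)\le2 .
\]
Thus $S_a(h0)\ge B(h)-2$ for every such type. Therefore
\[
(1-Q(h))(B(h)-2)\le\sum_a\mu_a(h)(1-v_a(h))S_a(h0)\le(1-\eta)^{-2}\bar S(h0)\le4G,
\]
where the middle inequality follows from (\ref{weights}) and $1-\bar w\le1$. This contradicts the definition of $B(h)$.

If instead $\bar v(h)>Q(h)$, every type with $v_a(h)>0$ has $S_a(h1)\ge B(h)-2$. The same argument gives $Q(h)(B(h)-2)\le4G$, again a contradiction. So every record is balanced, and (\ref{budget}) holds everywhere.

\emph{Step 3: individual types.} By balance and (\ref{weights}),
\[
\mu_a(hx)\ge(1-\eta)\,\mu_a(h)\,e^{\Lambda_a(h,x)}.
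\]
All weights lie in $[\eta/N,1]$, and $(1-\eta)^T\ge1/4$. This proves (\ref{lik}). By concavity of the logarithm and (\ref{pinsker}),
\[
v_a\Lambda_a(h,1)+(1-v_a)\Lambda_a(h,0)\ge(1-\eta)\,\kl(v_a\|Q(h))\ge(v_a-Q(h))^2 .
\]
Taking the $\E_a$-expectation of (\ref{lik}) gives (\ref{net}). \hfill$\square$

\subsection{Proof of Lemma \ref{transfer}}

We may assume $\epsilon=\kappa/(R\log T)$. Since $R\ge\log T$, we have $\epsilon\le\kappa/\log^2T$. The constants $C$ below do not depend on $\kappa$. We choose $\kappa\le1$ small first, and then $T_0$ large. Put $\tau=T^{-2}$.

\emph{Step 1: behaviour close to that of type $a$ has small error.} For $y\in[0,1]$ and $w\in[\rho/T,1-\rho/T]$ we claim that
\begin{equation}\label{klb}
\kl(y\|w)\le(y-Q)^2+C\log^2T\,(y-w)^2 .
\end{equation}
If $|w-Q|\le\rho/2$, this follows from (\ref{pinsker}). Otherwise put $b=1+\log(T/\rho)$. For $y>w$,
\[
\kl(y\|w)\le y\log\frac yw=(y-w)\log\frac yw+w\log\frac yw\le b\,|y-w|,
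\]
and the case $y<w$ is symmetric. Also $1\le(2/\rho)(|y-Q|+|y-w|)$. Multiplying these bounds and using $2st\le s^2+t^2$ proves (\ref{klb}).

Under compliance probability $y$, the conditional mean of $\Lambda_a$ is $\kl(y\|Q)-\kl(y\|w_a)$. By (\ref{pinsker}), (\ref{klb}) and $|w_a-v_a|\le1/T$, this is at least
\[
(y-Q)^2-C_1\log^2T\,\big((y-v_a)^2+\tau\big)
\]
for a constant $C_1$. Hence (\ref{lik}) gives, for large $T$,
\begin{equation}\label{star}
\E\sum(y-Q)^2\le R+1+C_1\log^2T\;\E\sum(y-v_a)^2 .
\end{equation}
This holds for any behaviour, from any record, and over any fixed number of steps.

\emph{Step 2: the value functions are uniformly close.} Let $D=S-S_a$ and $\Delta=\max_h|D(h)|$. Since $R\le T$, we have $|c|\le CT$ and $S_a\le CT^2$. So by (\ref{close}), for large $T$,
\begin{equation}\label{diff}
\big|J_h(s)-J_{a,h}(s)-\delta A_sD(h)\big|\le\epsilon(s-Q)^2+\tau\qquad(0\le s\le1).
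\end{equation}
We evaluate this at $s=v_a$ and at $s=v$. Strong concavity gives $J_{a,h}(v)\le S_a(h)-(v-v_a)^2/(2L)$, so
\begin{align}
D(h)&\ge\delta A_{v_a}D(h)-\epsilon(v_a-Q)^2-\tau,\label{Dlow}\\
D(h)&\le\delta A_vD(h)+\epsilon(v-Q)^2-\frac{(v-v_a)^2}{2L}+\tau.\label{Dup}
\end{align}
Iterating (\ref{Dlow}) and using (\ref{net}) gives $D\ge-\epsilon R-1/T$.

For the upper bound, take $\kappa\le1/(2LC_1)$ and apply (\ref{star}) with $y=v$. It shows that, under rational behaviour from $h$, each partial sum of the terms $\epsilon(v-Q)^2-(v-v_a)^2/(2L)$ has expectation at most $\epsilon(R+1)$. A finite discounted sum is a convex combination of its undiscounted partial sums. So iterating (\ref{Dup}) gives $D\le\epsilon(R+1)+1/T$. Thus, for large $T$,
\begin{equation}\label{sup}
\Delta\le3\epsilon R=\frac{3\kappa}{\log T}.
\end{equation}

\emph{Step 3: one-step estimates.} At a fixed record $h$ put
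\[
u=v-Q,\qquad z=|v-v_a|,\qquad \omega=\delta\big(D(h1)-D(h0)\big),\qquad r=D(h)-\delta A_vD(h).
\]
Strong concavity of both objectives, together with (\ref{diff}) and $(v_a-Q)^2\le2u^2+2z^2$, gives
\[
\frac{z^2}{L}\le(J_h-J_{a,h})(v)-(J_h-J_{a,h})(v_a)\le|\omega|z+3\epsilon u^2+2\epsilon z^2+2\tau .
\]
By (\ref{Dlow}) and (\ref{Dup}) we also have $-|\omega|z-\epsilon(v_a-Q)^2-\tau\le r\le\epsilon u^2+\tau$. For $\epsilon\le1/(8L)$, these inequalities imply
\begin{equation}\label{zr}
z^2+|r|\le C\big(\omega^2+\epsilon u^2+\tau\big).
\end{equation}

\emph{Step 4: an energy estimate.} Computing the variance of $\delta D$ at the next record gives
\[
v(1-v)\,\omega^2=\delta^2A_v(D^2)(h)-(D(h)-r)^2 .
\]
Now $\delta^2A_v(D^2)\le A_y(D^2)+2\Delta|\omega||y-v|$. Also $v(1-v)\ge Q(1-Q)-|u|$ and $|\omega|\le2\Delta$. Therefore
\[
Q(1-Q)\,\omega^2\le A_y(D^2)(h)-D(h)^2+2\Delta|r|+2\Delta|\omega|\big(|u|+|y-v|\big).
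\]
Apply (\ref{zr}) to $|r|$ and Young's inequality to the last term. By (\ref{sup}), for small $\kappa$ the multiples of $\omega^2$ can be absorbed on the left. This leaves
\[
\tfrac12Q(1-Q)\,\omega^2\le A_y(D^2)(h)-D(h)^2+C(\Delta^2+\epsilon)\big(u^2+(y-v)^2\big)+C\tau .
\]

Sum this along the given behaviour and take expectations. The first two terms on the right telescope to a nonpositive number, since $D=0$ at the leaves. Write $W=\E\sum(y-Q)^2$ and $\Gamma=\E\sum(y-v)^2$. We have $\E\sum u^2\le2W+2\Gamma$ and $\Delta^2+\epsilon\le10\kappa/\log^2T$. Using (\ref{zr}) once more,
\[
\E\sum(y-v_a)^2\le2\Gamma+2\E\sum z^2\le\frac{C\kappa}{\log^2T}\,W+C\Gamma+\frac CT .
\]
Substitution in (\ref{star}) gives $W\le R+2+C\kappa W+C\Gamma\log^2T$ for large $T$. Choose $\kappa$ so that $C\kappa\le1/2$. Since $R\ge4$ for large $T$, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{cover}}

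Put $\zeta=T^{-5}$. We partition the types into cells and choose one type from each nonempty cell. First partition by $\delta$ and $\theta$, each to precision $\zeta/2$. This contributes $C\log T$ to $\log N$. It remains to partition the functions $\ell$ on $[-Q,1-Q]$ so that two functions in one cell differ by at most $\epsilon u^2+\zeta/2$.

\emph{Regular class.} For $|u|\le\sqrt{\zeta/L}$ nothing is needed, by (\ref{ell}). Cover the rest of the domain by at most $C\log T$ intervals of the form $s/2\le\pm u\le s$. On each of them, the rescaled function $t\mapsto\ell(\pm st)/s^2$ is convex, bounded by $L$, and $L$-Lipschitz, because $|\ell'(u)|\le L|u|$.

By Bronshtein's theorem \cite{Bro}, the convex functions on an interval of length at most $1$ that are bounded by $L$ and $L$-Lipschitz can be covered by $\exp(C\epsilon^{-1/2})$ sets of uniform diameter $\epsilon/4$. Two functions $\ell$ whose rescalings lie in the same set differ by at most $\epsilon s^2/4\le\epsilon u^2$ on that interval. Taking the product over the intervals gives the stated bound.

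\emph{Smooth class.} Here $\ell(0)=\ell'(0)=0$, the function $\ell''$ is $L$-Lipschitz, and $\ell,\ell',\ell''$ are bounded by $2L$. Put $s=\epsilon/(10L)$. Take as grid points $0$ and those points $\pm s(1+s^{1/3})^j$, $j\ge0$, that lie inside the domain. There are at most $C\epsilon^{-1/3}\log(1/\epsilon)$ of them. Partition by the values of $\ell,\ell',\ell''$ at the grid points, to precision $s^3$. This contributes $C\epsilon^{-1/3}\log^2(1/\epsilon)$ to $\log N$.

Let $\phi$ be the difference of two functions in one cell. For $|u|\le s$, expansion at $0$ gives $|\phi(u)|\le(s^3+2Ls)u^2/2\le\epsilon u^2$. For $|u|>s$ there is a grid point within $s^{1/3}|u|$ of $u$. Expansion at that point gives $|\phi(u)|\le3s^3+Ls|u|^3/3\le\epsilon u^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{rms}}

If a type faces a large bond and still uses both actions, its continuation value must make a large jump. We bound the total of these jumps with a convex potential.

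Let $f(x)=G\sqrt{G^2+x^2}$ for $x\ge0$. This function is increasing, convex and $G$-Lipschitz, and $f''\ge1/C$ on $[0,4G/\rho]$. Put $F=\sum_a\mu_af(S_a)$. By (\ref{budget}), $0\le F\le2G^2$.

Fix $h$. Put $Y_{a,x}=\delta_aS_a(hx)$ and $\bar Y_a=v_aY_{a,1}+(1-v_a)Y_{a,0}$, and let
\[
\chi_a=v_af(Y_{a,1})+(1-v_a)f(Y_{a,0})-f(\bar Y_a)\ge0 .
\]
By (\ref{bella}), $S_a(h)\le\bar Y_a+(|c|+1)|v_a-Q|$. Hence
\[
f(S_a(h))+\chi_a\le A_{v_a}f(S_a)(h)+G(|c|+1)|v_a-Q| .
\]
Average over $a$, and use (\ref{mix}) with $(1-\eta)^{-2}\le1+6\eta$. This gives
\begin{equation}\label{gap}
\sum_a\mu_a\chi_a\le A_QF(h)-F(h)+\frac{12G^2}{T}+G(|c|+1)\sigma .
\end{equation}

Next we show that
\begin{equation}\label{csq}
c(h)^2\le C\Big(1+\sum_a\mu_a\chi_a+G^2\sigma^2\Big).
\end{equation}
If $\sigma>\rho/4$, this follows from $|c|\le CG$. Otherwise, by Markov's inequality and (\ref{budget}), types of total weight at least $1/2$ satisfy both $|v_a-Q|\le\rho/2$ and $S_a(h)\le4G$. For such a type the maximiser is interior, so $|c+Y_{a,1}-Y_{a,0}|\le1$. Also
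\[
QY_{a,1}+(1-Q)Y_{a,0}=J_{a,h}(Q)\le4G,
\]
so both values $Y_{a,x}$ lie in $[0,4G/\rho]$. The lower bound on $f''$ now gives $\chi_a\ge(|c|-1)_+^2/C$, and (\ref{csq}) follows.

Insert (\ref{gap}) into (\ref{csq}), and absorb the term in $G|c|\sigma$ by Young's inequality. Summing under $\P_0$ from any record and using (\ref{budget}), we obtain
\[
\E_0\Big[\sum c^2\,\Big|\,h\Big]\le C\big(T+G^2+G^2R\big)\le K,\qquad K:=CTR^2 .
\]

Let $Z=\sum_kc(k)^2$. Following Khas'minskii \cite{Kha}, we use
\[
Z^j\le j!\sum_{k_1\le\dots\le k_j}c(k_1)^2\cdots c(k_j)^2
\]
and take conditional expectations starting from the last index. This gives $\E_0Z^j\le j!K^j$, and so $\E_0e^{Z/(2K)}\le2$. The entropy inequality $\E\phi\le\KL(\P\|\P_0)+\log\E_0e^{\phi}$ and (\ref{chain}) then give
\[
\E Z\le2K\Big(\frac{\Err}{Q(1-Q)}+\log2\Big),
\]
which proves the lemma. \hfill$\square$

\begin{thebibliography}{99}

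\bibitem{FZKS} Ferraro, P., Zhao, L., King, C. and Shorten, R., ``Personalised feedback control, social contracts, and compliance strategies for ensembles'', arXiv:2103.07261, 2021.

\bibitem{BO} Baumol, W. J. and Oates, W. E., ``The use of standards and prices for protection of the environment'', \emph{Swedish Journal of Economics}, Vol. 73, 1971.

\bibitem{KLiv} Karp, L. and Livernois, J., ``Using automatic tax changes to control pollution emissions'', \emph{Journal of Environmental Economics and Management}, Vol. 27, 1994.

\bibitem{RM} Robbins, H. and Monro, S., ``A stochastic approximation method'', \emph{Annals of Mathematical Statistics}, Vol. 22, 1951.

\bibitem{LR} Lai, T. L. and Robbins, H., ``Adaptive design and stochastic approximation'', \emph{Annals of Statistics}, Vol. 7, 1979.

\bibitem{ARS} Amin, K., Rostamizadeh, A. and Syed, U., ``Learning prices for repeated auctions with strategic buyers'', \emph{Advances in Neural Information Processing Systems}, 2013.

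\bibitem{HLNW} Haghtalab, N., Lykouris, T., Nietert, S. and Wei, A., ``Learning in Stackelberg games with non-myopic agents'', \emph{ACM Conference on Economics and Computation}, 2022; arXiv:2208.09407.

\bibitem{DGJ} Dai, Y., Golrezaei, N. and Jaillet, P., ``Efficiency, feasibility, and incentive-awareness in constrained online resource allocation'', arXiv:2507.09473, version of July 2026.

\bibitem{LL} Li, C. and Lin, T., ``Learning to design information'', arXiv:2611.05701, 2026.

\bibitem{JS} Jackson, M. O. and Sonnenschein, H. F., ``Overcoming incentive constraints by linking decisions'', \emph{Econometrica}, Vol. 75, 2007.

\bibitem{Kyle} Kyle, A. S., ``Continuous auctions and insider trading'', \emph{Econometrica}, Vol. 53, 1985.

\bibitem{Cho} Cho, K.-H., ``Continuous auctions and insider trading: uniqueness and risk aversion'', \emph{Finance and Stochastics}, Vol. 7, 2003.

\bibitem{Hor} Horstein, M., ``Sequential transmission using noiseless feedback'', \emph{IEEE Transactions on Information Theory}, Vol. 9, 1963.

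\bibitem{VTS} Vovk, V., Takemura, A. and Shafer, G., ``Defensive forecasting'', \emph{International Workshop on Artificial Intelligence and Statistics}, 2005.

\bibitem{Gos} Gossner, O., ``Simple bounds on the value of a reputation'', \emph{Econometrica}, Vol. 79, 2011.

\bibitem{HW} Herbster, M. and Warmuth, M. K., ``Tracking the best expert'', \emph{Machine Learning}, Vol. 32, 1998.

\bibitem{WO} Weinberger, M. J. and Ordentlich, E., ``On delayed prediction of individual sequences'', \emph{IEEE Transactions on Information Theory}, Vol. 48, 2002.

\bibitem{EPQ} El Karoui, N., Peng, S. and Quenez, M. C., ``Backward stochastic differential equations in finance'', \emph{Mathematical Finance}, Vol. 7, 1997.

\bibitem{CT} Cover, T. M. and Thomas, J. A., \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Bray} Bray, R. L., ``Logarithmic regret in multisecretary and online linear programs with continuous valuations'', \emph{Operations Research}, Vol. 73, 2025.

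\bibitem{HLP} Hardy, G. H., Littlewood, J. E. and P\'olya, G., \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Bro} Bronshtein, E. M., ``$\varepsilon$-entropy of convex sets and functions'', \emph{Siberian Mathematical Journal}, Vol. 17, 1976.

\bibitem{Kha} Khas'minskii, R. Z., ``On positive solutions of the equation $\mathfrak{A}u+Vu=0$'', \emph{Theory of Probability and its Applications}, Vol. 4, 1959.

\end{thebibliography}
\end{document}
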